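# A Sharp Manifold Decomposition of Adversarial Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

For data on a $d$-dimensional manifold, Zhang et al. bounded the adversarial risk at budget $\epsilon$ by the standard risk, the normal risk, the in-manifold risk at budget $2\epsilon$, and a "nearby normal risk". They controlled the last term only when the normal risk is exactly zero. We prove a quantitative decomposition with the optimal in-manifold budget. The standard risk drops out, and $2\epsilon$ becomes $\tau\arcsin(\epsilon/\tau)=\epsilon+O(\epsilon^3)$, where $\tau$ is the reach. For densities with bounded local variation, all remaining attacks that reach an error region of thickness $r$ are charged to the normal risk. The coefficient is essentially $(1+\epsilon/r)^d$ and does not depend on the ambient dimension. For regular decision boundaries and log-Lipschitz densities, no extra term remains and the coefficient is $1+O(\epsilon)$. A margin version covers all Lipschitz classifiers. Examples show that the budget cannot be lowered and that the exponential rate of the coefficient is exact.

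## 1 Introduction

An accurate classifier can often be fooled by a very small change of its input [3, 4]. When the data lie on a low-dimensional manifold, two kinds of change are natural: along the manifold and perpendicular to it. A general attack is a mixture of the two, and one would like to know whether resisting each kind separately is enough.

Zhang, Zhang, Hu, Goswami, Chen and Metaxas [1] formulated this question in terms of risks; see also the journal version [2]. Their main theorem states that, for small $\epsilon$,

$$
R_{adv}(f,\epsilon)\le R_{std}(f)+R^{nor}_{adv}(f,\epsilon)+R^{in}_{adv}(f,2\epsilon)+\mathrm{NNR}(f,\epsilon). \tag{1}
$$

The nearby normal risk NNR counts points that lie close to a normally vulnerable point. The second part of their theorem removes NNR when the normal risk is zero. They also construct classifiers for which the first three terms tend to zero while the adversarial risk equals one. Thus (1) does not say what is gained by making the normal risk small but positive. It also doubles the in-manifold budget.

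We address both points. If the decision boundary has reach at least $r$ and the data density is log-Lipschitz, our theorem gives

$$
R_{adv}(f,\epsilon)\le R^{in}_{adv}\big(f,\ \tau\arcsin(\epsilon/\tau)\big)+(1+O(\epsilon))\Big(1+\frac{\epsilon}{r}\Big)^{d}R^{nor}_{adv}(f,\epsilon).
$$

The $O(\epsilon)$ term is explicit and independent of $f$ and $r$, and the normal budget is not enlarged. The full theorem applies to every continuous classifier. It also contains a bound that improves (1) under no additional hypothesis.

### 1.1 Related Works

**Risk decompositions.** Zhang et al. [5] split the adversarial risk into a classification error and a boundary error, without a manifold. The closest work to ours is [1, 2], whose setting we adopt. We know of no later improvement of (1).

**Manifold assumption.** Attacks on and off the data manifold are studied in [6, 7], and the role of codimension in [8, 9]. Curvature bounds on the decision boundary were used in [10] to compare adversarial and random perturbations.

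**Geometric tools.** Our Lemma 1 is a standard type of estimate for sets of positive reach. The chordal counterpart of our budget appears in [14, Lemma 17]. In Euclidean space, dilating each ball of a union by $\lambda\ge1$ multiplies the volume of the union by at most $\lambda^d$. Mukherjee [15, Lemma 3.1] proves this with power cells and notes that it also follows from work of Csikós. Our Lemma 3 is a Riemannian version of that argument with unequal dilation factors, in the spirit of displacement interpolation [16]. The main new step is Lemma 2, which converts an ambient attack into a pair of concentric intrinsic balls without enlarging either budget.

## 2 QUANTITATIVE RISK DECOMPOSITION

We first fix the geometry and the risks. The main theorem is in Section 2.3. Labels lie in $\{-1,1\}$ except in Corollary 2.

### 2.1 Data Manifold

Let $\mathcal M\subset\mathbb R^D$ be a compact smooth submanifold without boundary, of dimension $d\ge1$. Write $T_x\mathcal M$ and $N_x\mathcal M$ for its tangent and normal spaces, and $d_{\mathcal M}$ for geodesic distance. The open Euclidean ball is $B_s(x)$. For $x\in\mathcal M$ and $E\subset\mathcal M$, put

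$$
B^{geo}_s(x)=\{q\in\mathcal M: d_{\mathcal M}(x,q)<s\},\qquad E^{s}=\bigcup_{x\in E}B^{geo}_s(x),
$$

$$
B^{\perp}_s(x)=\{x+v: v\in N_x\mathcal M,\ \|v\|<s\}.
$$

The *reach* $\tau>0$ is the largest number such that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point in $\mathcal M$. The threshold on $\epsilon$ in [1] is at most $\tau$. With $\mathrm{II}$ the second fundamental form, define

$$
\kappa=\max\{1/\tau,\ \|\nabla \mathrm{II}\|^{1/2}\},\qquad \rho=\tau\arcsin(\epsilon/\tau)\quad(0<\epsilon<\tau).
$$

The norm is the supremum over all points and all triples of unit tangent vectors. Note that $\epsilon<\rho<\pi\epsilon/2$ and $\rho=\epsilon+\epsilon^3/(6\tau^2)+O(\epsilon^5)$.

The pair $(x,y)$ is drawn from a distribution on $\mathcal M\times\{-1,1\}$, and $\mu$ is the law of $x$. A score function is a continuous map $f:\mathbb R^D\to\mathbb R$.

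### 2.2 Robustness and Risk

Call a point $z$ an *attack* on $(x,y)$ if $yf(z)\le0$.

**Definition 1 (Risks of [1]).** The following risks are the probabilities that an attack $z$ of the indicated kind exists:

- $R_{std}(f)$: $z=x$.
- $R_{adv}(f,\epsilon)$: $z\in B_\epsilon(x)$.
- $R^{in}_{adv}(f,s)$: $z\in\mathcal M$ and $\|z-x\|\le s$.
- $R^{nor}_{adv}(f,\epsilon)$: $z-x\in N_x\mathcal M$ and $0<\|z-x\|\le\epsilon$.

$\mathrm{NNR}(f,\epsilon)$ is the probability of the following event. There is no normal attack of budget $\epsilon$ and no in-manifold attack of budget $2\epsilon$. Yet $f(q)f(q+v)\le0$ for some $q\in\mathcal M$ and $v\in N_q\mathcal M$ with $\|q-x\|\le2\epsilon$ and $\|v\|\le\epsilon$.

Our upper bounds use two smaller quantities.

**Definition 2 (Geodesic Risk).** Let $G_s$ be the event that $B^{geo}_s(x)$ contains an attack. Set $R^{geo}(f,s)=\Pr(G_s)$.

**Definition 3 (Normal Flip Risk).** Set $R^{flip}(f,\epsilon)=\mu(U)$, where

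$$
U=\{q\in\mathcal M: f(q)f(z)<0\text{ for some }z\in B^\perp_\epsilon(q)\}.
$$

The flip risk does not involve the labels, so label noise does not contribute to it. The set $U$ is open, because $f$ and the normal spaces vary continuously. If $q\in U$, then $f$ takes both signs on $B_\epsilon^\perp(q)\setminus\{q\}$. Also, chords are no longer than geodesics. Hence

$$
R^{geo}(f,s)\le R^{in}_{adv}(f,s),\qquad R^{flip}(f,\epsilon)\le R^{nor}_{adv}(f,\epsilon), \tag{2}
$$

$$
\max\{R^{geo}(f,\epsilon),\ R^{flip}(f,\epsilon)\}\le R_{adv}(f,\epsilon). \tag{3}
$$

### 2.3 Main Result: A Sharp Decomposition

We use two assumptions, in different parts of the theorem. The first is the one made in [1].

**Assumption [A].** Every neighborhood of a zero of $f$ contains points where $f>0$ and points where $f<0$.

**Assumption [B].** The law $\mu$ has a density $p$ with respect to volume on $\mathcal M$. For some $\omega\ge1$, we have $p(x)\le\omega\,p(q)$ whenever $d_{\mathcal M}(x,q)<\rho$.

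The counterexample in [1] is built from very thin error regions. The next definition isolates attacks of that kind.

**Definition 4 (Thin Risk).** For $r>0$, let $F_y$ be the union of all open Euclidean balls of radius $r$ on which $yf<0$. The thin risk $\mathrm{TR}(f,\epsilon,r)$ is the probability that $B_\epsilon(x)$ contains an attack, $G_\rho$ fails, and $B_\epsilon(x)\cap F_y=\emptyset$.

**Theorem 1 (Sharp Risk Decomposition).** Let $0<\epsilon<\tau$ and let $f$ be a score function.

(i) Suppose that $\epsilon\le1/(4\kappa)$ and [B] holds. Then for every $r>0$,

$$
R_{adv}(f,\epsilon)\le R^{geo}(f,\rho)+K_r\,R^{flip}(f,\epsilon)+\mathrm{TR}(f,\epsilon,r), \tag{4}
$$

where

$$
K_r=\omega\,e^{14d\kappa\epsilon}\Big(1+\frac\epsilon r\Big)^d .
$$

(ii) If [A] holds, then for every distribution,

$$
R_{adv}(f,\epsilon)\le R^{geo}(f,\rho)+\Pr\big(G_\rho\text{ fails and }x\in U^\rho\big). \tag{5}
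$$

The right side of (5) is at most the right side of (1) minus $R_{std}(f)$.

(iii) If [A] holds, $\mu$ has full support and $R^{flip}(f,\epsilon)=0$, then

$$
R^{geo}(f,\epsilon)\le R_{adv}(f,\epsilon)\le R^{geo}(f,\rho).
$$

**Remark.**

1. By (2), the upper bounds remain true with the in-manifold and normal risks of [1].
2. Under [A], an open ball that contains an attack also contains a small ball on which $yf<0$. Hence $\mathrm{TR}(f,\epsilon,r)\to0$ as $r\to0$. So (4) is a quantitative form of the upper bound in (iii).
3. Part (iii) sharpens Theorem 1(ii) of [1]. Full support is not stated there, but the proof uses that nonempty open sets have positive mass. Theorem 2(iii) shows that this hypothesis cannot be omitted.

We next show that the budget, the factor $(1+\epsilon/r)^d$ and the factor $\omega$ are all needed.

**Theorem 2 (Tightness).** Let $d\ge1$.

(i) For all $0<\epsilon<\tau$, there is an example on a $d$-manifold of reach $\tau$, with uniform $\mu$ and linear $f$, in which the normal and thin risks vanish and

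$$
R_{adv}(f,\epsilon)=R^{geo}(f,\rho)>R^{geo}(f,s)\qquad\text{for all }s<\rho .
$$

(ii) There are a $d$-manifold and a distribution with uniform $\mu$ that have the following property. Fix $\lambda>1$ and define $r$ by $1+\epsilon/r=\lambda$. Suppose that (4) holds with a constant $C$ in place of $K_r$, for all small $\epsilon$ and all $f$ of zero thin risk. Then

$$
C\ge\max\{1,\ (\lambda^2-1)^{d/2},\ (\lambda-1)\lambda^{d-2}\}\ge\frac{\lambda^d}{d+3}.
$$

(iii) For each $\omega\ge1$, there is an example satisfying [A] and [B], with $r=\epsilon$ and zero geodesic and thin risks, in which $R_{adv}\ge\frac\omega2R^{flip}>0$. Without full support, there is an example satisfying [A] in which $R_{std}=R^{in}_{adv}=R^{nor}_{adv}=0<R_{adv}$.

In the setting of (ii), $K_r\to\lambda^d$ as $\epsilon\to0$. This limit is therefore within a factor $d+3$ of the best coefficient for every $\lambda$. For fixed $d$, the ratio tends to one as $\lambda\to1$ and as $\lambda\to\infty$.

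### 2.4 Decomposition when f is Regular or Lipschitz

Call $f$ *$r$-regular* if $\{yf\le0\}\subset\overline{F_y}$ for both labels. The thin risk of such a classifier is zero.

For example, let $f$ be smooth, with $0$ a regular value, and let its decision boundary have reach at least $r$. The two open tangent balls of radius $r$ at a boundary point miss the boundary and carry opposite signs. Each point at distance less than $r$ from the boundary lies in the closure of such a ball. Each other point is the center of an open $r$-ball of constant sign. So $f$ is $r$-regular.

Combining (2), (3) and (4) gives a decomposition with no extra term.

**Corollary 1.** Let $f$ be $r$-regular, let $\log p$ be $\beta$-Lipschitz for $d_{\mathcal M}$, and let $\epsilon\le1/(4\kappa)$. Then

$$
\max\{R^{geo}(f,\epsilon),R^{flip}(f,\epsilon)\}\le R_{adv}(f,\epsilon)\le R^{geo}(f,\rho)+e^{\beta\rho+14d\kappa\epsilon+d\epsilon/r}\,R^{flip}(f,\epsilon).
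$$

In particular, $R_{adv}(f,\epsilon)\le R^{in}_{adv}(f,\epsilon+O(\epsilon^3))+(1+O(\epsilon))R^{nor}_{adv}(f,\epsilon)$, uniformly over $r$-regular $f$.

ReLU networks need not be $r$-regular. For them a margin can supply the thickness.

**Corollary 2.** Consider finitely many classes with scores $f_j$. Suppose that each margin $m_y=f_y-\max_{j\ne y}f_j$ is $L$-Lipschitz. Assume [B] and $\epsilon\le1/(4\kappa)$. Then for every $\delta>0$,

$$
\Pr\big(\exists z\in B_{\epsilon+\delta/L}(x): m_y(z)\le0\big)\le
\Pr\Big(\inf_{B^{geo}_\rho(x)}m_y<\delta\Big)+K_{\delta/L}\Pr\Big(\inf_{B^\perp_\epsilon(x)}m_y<\delta\Big).
$$

### 2.5 Proofs of Theorems 1 and 2

Appendix A contains the full proofs of Theorem 1 and Corollary 2. Here we outline the former and prove Theorem 2.

#### 2.5.1 Proof Sketch of Theorem 1

As in [1], we project an attack onto $\mathcal M$. The projection is within geodesic distance $\rho$ of the data point. Either it is misclassified, or it belongs to $U$. This gives (ii) and (iii).

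Projection does not give (i), since it can send a large set of data points to a small part of $U$. We build a different map. For each $x$ that can reach an error ball, we find a geodesic ball all of whose points reach that error ball by a normal perturbation. The point $x$ lies in a concentric dilate of this geodesic ball. The dilation factor is about $1+\epsilon/r$ at most, and the radius grows by at most $\rho$.

We then split the union of the dilates into cells and contract each cell toward its own center. The cells are chosen so that their images are disjoint. No point moves as far as $\rho$, so points with no geodesic attack land in $U$. The Jacobian of the contraction gives $K_r$.

#### 2.5.2 Proof of Theorem 2

**The budget is optimal.** Let $\mathcal M$ be the sphere of radius $\tau$ centered at the origin of $\mathbb R^{d+1}$. Take $f(z)=z_1$ and $y=\operatorname{sign}x_1$. Normal perturbations of size at most $\epsilon$ preserve the sign of $f$, and $f$ is $r$-regular for every $r$. So the normal and thin risks vanish.

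An ambient attack exists exactly when $|x_1|<\epsilon$. This says that $x$ is within geodesic distance $\rho$ of the equator. Also, $R^{geo}(f,s)$ is the mass of the geodesic $s$-neighborhood of the equator, which increases strictly for $s<\pi\tau/2$. This proves (i).

**A ball above the manifold.** Now let $\mathcal M\subset\mathbb R^d\times\mathbb R$ be a smooth closed hypersurface that agrees with $\{(w,t):t=0\}$ inside the unit ball. Let $y\equiv1$ and let $\mu$ be uniform. For small $\epsilon$, all the computations below take place in the flat part. Put

$$
f_h(w,t)=\|w\|^2+(t-h)^2-r^2 .
$$

For $r<h<r+\epsilon=\lambda r$, the geodesic and thin risks of $f_h$ vanish. The attackable points form the disc of radius $\sqrt{\lambda^2r^2-h^2}$. The set $U$ lies both in this disc and in the disc of radius $r$. The first inclusion gives $C\ge1$. The second gives $C\ge(\lambda^2-1)^{d/2}$ as $h\downarrow r$.

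**A ball crossing the manifold.** For $0<h<r$, put $b=\sqrt{r^2-h^2}$ and

$$
f(w,t)=\min\big\{f_h(w,t),\ \max(\|w\|-b,\ |t|-2\epsilon)\big\}.
$$

The error set is the union of a ball and a cylinder. It meets $\mathcal M$ in the closed disc of radius $b$, so geodesic attacks exist on the disc of radius $b+\rho$.

Since $(b+\epsilon)^2<\lambda^2r^2-h^2$, every data point that reaches the cylinder also reaches the ball. Thus the thin risk is zero, and ambient attacks exist on the disc of radius $\sqrt{\lambda^2r^2-h^2}$. The normal segments over $\|w\|<b$ stay inside the cylinder, so $U\subset\{b\le\|w\|<r\}$. Therefore

$$
C\ge\frac{(\lambda^2r^2-h^2)^{d/2}-(b+\rho)^d}{r^d-b^d}.
$$

Set $h=\eta r$ and let $\epsilon\to0$, so that $\rho/r\to\lambda-1$. We obtain

$$
C\ge\frac{(\lambda^2-\eta^2)^{d/2}-(\sqrt{1-\eta^2}+\lambda-1)^d}{1-(1-\eta^2)^{d/2}}\ \longrightarrow\ (\lambda-1)\lambda^{d-2}\qquad(\eta\to0).
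$$

It remains to compare the three lower bounds with $\lambda^d$.

- If $\lambda\le1+1/d$, then $\lambda^d<3$.
- If $1+1/d\le\lambda\le d+1$, then $\lambda^2/(\lambda-1)=2+(\lambda-1)+(\lambda-1)^{-1}\le d+3$.
- If $\lambda\ge d+1$, then $(1-\lambda^{-2})^{d/2}\ge1-d/\lambda^2\ge3/4$.

This proves (ii).

**The density matters.** Use $f_h$ with $r=\epsilon$ and $h=3\epsilon/2$. It satisfies [A]. The set $U$ is the disc of radius $\sqrt3\,\epsilon/2$, and the attackable disc has radius $\sqrt7\,\epsilon/2$. Take $p$ proportional to $1$ on $U$ and to $\omega$ elsewhere. Then

$$
R_{adv}/R^{flip}=1+\omega\big((7/3)^{d/2}-1\big)\ge\omega/2 .
$$

If instead $p$ is zero on $U$ and constant elsewhere, the standard, in-manifold and normal risks vanish, while $R_{adv}>0$. ∎

## 3 A WORKED EXAMPLE

The two decompositions can be compared by hand on the uniform unit circle used in the experiments of [1]. Take $f(z)=z_1-\sin\alpha$ with $0\le\alpha<\pi/2$, and $y=\operatorname{sign}f(x)$.

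At arc distance $t\epsilon$ from a zero of $f$, we have $|f|=t\epsilon\cos\alpha+O(\epsilon^2)$. A normal perturbation there changes $f$ by up to $\epsilon\sin\alpha+O(\epsilon^2)$. In the limit $\epsilon\to0$, ambient attacks therefore exist for $t<\sec\alpha$ and normal attacks for $t<\tan\alpha$. NNR counts the range $\max(2,\tan\alpha)<t<2+\tan\alpha$. In units of $2\epsilon/\pi$, the limits are as follows.

| $R_{adv}$ | Bound (4) | Bound (1) |
|---|---|---|
| $\sec\alpha$ | $1+\tan\alpha$ | $2+\tan\alpha+\min(2,\tan\alpha)$ |

To first order, the new bound is half the old one whenever $\tan\alpha\le2$. At $\alpha=0$ it is an equality.

## 4 CONCLUSION

The optimal geodesic budget in the manifold decomposition is $\tau\arcsin(\epsilon/\tau)$. Beyond that budget, attacks into error regions of thickness $r$ are controlled linearly by the normal risk. The price is about $(1+\epsilon/r)^d$, and this exponential rate is unavoidable. This quantifies the suggestion in [1] to concentrate training on normal perturbations: under [B], the coefficient is $O(\omega)$ when $\epsilon$ is at most of order $\min(r,1/\kappa)/d$. We have not determined the exact coefficient at intermediate values of $\epsilon/r$, nor whether $\kappa$ can be replaced by $1/\tau$.

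## Appendix A: PROOF OF THEOREM 1

Let $\Pi_q$ be the orthogonal projection onto $T_q\mathcal M$. For $v\in N_q\mathcal M$, the shape operator $A_v$ is the symmetric operator on $T_q\mathcal M$ given by $\langle A_v\xi,\xi'\rangle=\langle \mathrm{II}(\xi,\xi'),v\rangle$. We use the following published facts.

**(F1)** For $x,q\in\mathcal M$, $\|(I-\Pi_q)(x-q)\|\le\|x-q\|^2/(2\tau)$ [11, Theorem 4.18].

**(F2)** If $x,q\in\mathcal M$ and $\|x-q\|<2\tau$, then $d_{\mathcal M}(x,q)\le2\tau\arcsin(\|x-q\|/(2\tau))$ [12].

**(F3)** We have $\|\mathrm{II}\|\le1/\tau$. The injectivity radius is at least $\pi\tau$, and the sectional curvatures lie in $[-2/\tau^2,1/\tau^2]$ [13, Proposition A.1].

**(F4)** By (F3) and the Hessian and volume comparison theorems [17, Chapter 11], the following hold at distance $t\le1/\kappa$ from any $o\in\mathcal M$.

- The Hessian of $d_{\mathcal M}(o,\cdot)^2$ is at least $2\kappa t\cot(\kappa t)$ times the metric.
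- If $\Theta$ is the volume density in normal coordinates at $o$ and $\xi$ is a unit vector, then $\Theta(t\xi)\,\big(t/\sinh(\sqrt2\kappa t)\big)^{d-1}$ is nonincreasing in $t$.

**Lemma 1.** Let $x\in\mathcal M$ and $\|z-x\|<\tau$. Let $q$ be the point of $\mathcal M$ nearest to $z$. Then $z-q\in N_q\mathcal M$, $\|z-q\|\le\|z-x\|$, and

$$
d_{\mathcal M}(x,q)\le\tau\arcsin\big(\|\Pi_q(x-z)\|/\tau\big).
$$

*Proof.* The first two claims follow from the minimality of $q$. Put $h=\|z-q\|<\tau$ and $\ell=\|x-q\|$. By (F1),

$$
\tau^2>\|z-x\|^2=h^2+\ell^2-2\langle z-q,x-q\rangle\ge h^2+(1-h/\tau)\ell^2 .
$$

Hence $\ell^2<\tau(\tau+h)<2\tau^2$, so $\ell=2\tau\sin(\theta/2)$ for some $\theta\in[0,\pi/2)$. By (F1) again,

$$
\|\Pi_q(x-z)\|^2=\|\Pi_q(x-q)\|^2\ge\ell^2-\frac{\ell^4}{4\tau^2}=\tau^2\sin^2\theta .
$$

Finally, (F2) gives $d_{\mathcal M}(x,q)\le\tau\theta$. ∎

### Proof of (i)

For an open set $F\subset\mathbb R^D$, define

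$$
S(F)=\{q\in\mathcal M:B^\perp_\epsilon(q)\cap F\ne\emptyset\}.
$$

This set is open in $\mathcal M$. Since $\epsilon/\tau\le\kappa\epsilon\le1/4$, we have

$$
\rho/\epsilon\le(1-\kappa^2\epsilon^2)^{-1/2}\le1+\kappa^2\epsilon^2\le17/16. \tag{6}
$$

**Lemma 2.** Let $\epsilon,r\le1/(4\kappa)$, and put $u=\kappa(r+\epsilon)$ and $k=(1+9u)\epsilon/r$. Let $x\in\mathcal M$ and $\|x-c\|<r+\epsilon$. Then there are $o\in\mathcal M$ and $\sigma\in(0,r)$ such that

$$
B^{geo}_\sigma(o)\subset S(B_r(c)),\qquad d_{\mathcal M}(x,o)<\sigma+\min\{\rho,k\sigma\}.
$$

*Proof.* **Step 1: a point of $S(B_r(c))$ near $x$.** Put $z=(rx+\epsilon c)/(r+\epsilon)$. Then $\|z-x\|<\epsilon$, $\|z-c\|<r$, and $x-z=-(\epsilon/r)(c-z)$. Let $q\in\mathcal M$ be nearest to $z$, and set

$$
v=z-q,\qquad a=\|\Pi_q(c-z)\|<r .
$$

By Lemma 1, $v$ is normal at $q$ and $\|v\|<\epsilon$, so $q\in S(B_r(c))$. The same lemma and the convexity of $\arcsin$ on $[0,1]$ give

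$$
d_{\mathcal M}(x,q)\le\tau\arcsin\frac{\epsilon a}{r\tau}\le\frac ar\,\rho. \tag{7}
$$

If $a=0$, then $x=q$, and we take $o=x$ and $\sigma$ small. From now on assume $a>0$, and put $g=(I-A_v)\Pi_q(c-z)$. By (F3),

$$
(1-\kappa\epsilon)a\le\|g\|\le(1+\kappa\epsilon)a. \tag{8}
$$

**Step 2: moving the normal vector.** For a unit vector $\xi\in T_q\mathcal M$, let $\gamma(s)=\exp_q(s\xi)$. Let $v(s)$ be the parallel transport of $v$ along $\gamma$ in the normal bundle, and put $Z(s)=\gamma(s)+v(s)$. Transport preserves length, so $Z(s)\in B^\perp_\epsilon(\gamma(s))$.

The Weingarten formula gives $Z'=(I-A_{v(s)})\gamma'$. This vector is tangent and has norm at most $1+\kappa\epsilon$. The normal part of $Z''$ is $\mathrm{II}(\gamma',Z')$. For every parallel tangent field $X$ along $\gamma$,

$$
\langle Z'',X\rangle=-\big\langle(\nabla_{\gamma'}\mathrm{II})(\gamma',X),\,v(s)\big\rangle .
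$$

Hence $\|Z''\|\le\kappa(1+\kappa\epsilon)+\kappa^2\epsilon=\kappa(1+2\kappa\epsilon)$.

By the symmetry of $A_v$, we have $\langle c-z,Z'(0)\rangle=\langle g,\xi\rangle$. Taylor's formula now gives, for $s\ge0$,

$$
\begin{aligned}
\|c-Z(s)\|^2&=\|c-z\|^2-2\langle c-z,Z(s)-z\rangle+\|Z(s)-z\|^2\\
&<r^2-2s\langle g,\xi\rangle+\big[\kappa r(1+2\kappa\epsilon)+(1+\kappa\epsilon)^2\big]s^2\\
&\le r^2-2s\langle g,\xi\rangle+(1+u)^2s^2 .
\end{aligned}
$$

Consequently,

$$
2s\langle g,\xi\rangle\ge(1+u)^2s^2\quad\Longrightarrow\quad\gamma(s)\in S(B_r(c)). \tag{9}
$$

**Step 3: the geodesic ball.** Define

$$
\sigma=\frac{(1-\kappa r)\|g\|}{(1+u)^2},\qquad o=\exp_q\big(\sigma g/\|g\|\big).
$$

By (8), $0<\sigma<r$. By (F3), $d_{\mathcal M}(q,o)=\sigma$.

Take any point of $B^{geo}_\sigma(o)$ and write it as $\gamma(s)$, where $\gamma$ is a minimizing unit-speed geodesic from $q$ with initial velocity $\xi$. Then $s<2\sigma$. Every point of this geodesic is within $\sigma$ of an endpoint, and hence within $2\sigma<2r$ of $o$.

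By (F4), the function $t\mapsto d_{\mathcal M}(\gamma(t),o)^2$ has second derivative at least $2\cos(2\kappa r)\ge2(1-\kappa r)$ on $[0,s]$. Its derivative at $0$ is $-2\sigma\langle g,\xi\rangle/\|g\|$. Therefore

$$
\sigma^2>d_{\mathcal M}(\gamma(s),o)^2\ge\sigma^2-\frac{2s\sigma\langle g,\xi\rangle}{\|g\|}+(1-\kappa r)s^2 .
$$

By the choice of $\sigma$, this implies the hypothesis of (9). Thus $B^{geo}_\sigma(o)\subset S(B_r(c))$.

**Step 4: the distance to $x$.** Since $u\le1/2$, (8) gives

$$
\frac a\sigma\le\frac{(1+u)^2}{(1-\kappa r)(1-\kappa\epsilon)}\le\frac{(1+u)^2}{1-u}\le1+7u .
$$

By (6), $\rho\le(1+u/4)\epsilon$. Hence (7) yields

$$
d_{\mathcal M}(x,q)\le\frac\epsilon r(1+u/4)(1+7u)\,\sigma<k\sigma .
$$

It also yields $d_{\mathcal M}(x,q)<\rho$. The triangle inequality finishes the proof. ∎

**Lemma 3.** Assume [B] and $\epsilon\le1/(4\kappa)$. For $1\le i\le n$, let $o_i\in\mathcal M$, $\sigma_i>0$ and $0<k_i\le k$. Suppose that $k_i\sigma_i\le\rho$ and $R_i:=(1+k_i)\sigma_i\le1/\kappa$. Then every Borel set $E\subset\bigcup_iB^{geo}_{R_i}(o_i)$ satisfies

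$$
\mu(E)\le\omega\,(1+k)^de^{d\kappa\epsilon}\ \mu\Big(E^\rho\cap\bigcup_iB^{geo}_{\sigma_i}(o_i)\Big).
$$

*Proof.* **The contractions.** Define a diffeomorphism $\Psi_i:B^{geo}_{R_i}(o_i)\to B^{geo}_{\sigma_i}(o_i)$ by

$$
\Psi_i(\exp_{o_i}w)=\exp_{o_i}\big(w/(1+k_i)\big).
$$

It moves each point by less than $k_i\sigma_i\le\rho$. The inequality $\coth s-1/s\le s/3$ shows that, for $0<t\le1/\kappa$,

$$
\frac{d}{dt}\log\frac{\sinh(\sqrt2\kappa t)}{t}\le\frac{2\kappa^2t}{3}\le\frac{2\kappa}3 .
$$

By (F4) and (6), the Jacobian of $\Psi_i$ therefore satisfies

$$
(1+k_i)^{-d}\,\frac{\Theta(w/(1+k_i))}{\Theta(w)}\ge(1+k)^{-d}e^{-2(d-1)\kappa\rho/3}\ge(1+k)^{-d}e^{-d\kappa\epsilon}. \tag{10}
$$

**The cells.** Put

$$
V_i(x)=\frac{k_i}{1+k_i}\big(d_{\mathcal M}(x,o_i)^2-R_i^2\big),\qquad
\varphi_i(q)=k_i\,d_{\mathcal M}(q,o_i)^2-\frac{k_iR_i^2}{1+k_i}.
$$

The triangle and Cauchy–Schwarz inequalities give, for all $x,q\in\mathcal M$,

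$$
V_i(x)\le d_{\mathcal M}(x,q)^2+\varphi_i(q). \tag{11}
$$

Equality holds when $x\in B^{geo}_{R_i}(o_i)$ and $q=\Psi_i(x)$.

Let $E_i$ be the set of $x\in E$ for which $i$ is the smallest index minimizing $V_i(x)$. These sets form a Borel partition of $E$. The minimum is negative on $E$, so $E_i\subset B^{geo}_{R_i}(o_i)$.

**The images are disjoint.** Suppose that $q=\Psi_i(x)=\Psi_j(x')$ with $x\in E_i$, $x'\in E_j$ and $i<j$. By (11),

$$
\begin{aligned}
d_{\mathcal M}(x,q)^2+\varphi_i(q)&=V_i(x)\le V_j(x)\le d_{\mathcal M}(x,q)^2+\varphi_j(q),\\
d_{\mathcal M}(x',q)^2+\varphi_j(q)&=V_j(x')<V_i(x')\le d_{\mathcal M}(x',q)^2+\varphi_i(q).
\end{aligned}
$$

These give $\varphi_i(q)\le\varphi_j(q)<\varphi_i(q)$, a contradiction.

By [B], $p(x)\le\omega\,p(\Psi_i(x))$ on $E_i$. A change of variables and (10) give

$$
\mu(E_i)\le\omega(1+k)^de^{d\kappa\epsilon}\,\mu(\Psi_i(E_i)).
$$

The sets $\Psi_i(E_i)\subset E^\rho\cap B^{geo}_{\sigma_i}(o_i)$ are disjoint, so summing over $i$ proves the lemma. ∎

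**Lemma 4.** Assume [B] and $\epsilon\le1/(4\kappa)$. Let $F$ be a union of open Euclidean balls of radius $r>0$. Let $E\subset\mathcal M$ be a Borel set such that $B_\epsilon(x)$ meets $F$ for every $x\in E$. Then

$$
\mu(E)\le K_r\,\mu\big(E^\rho\cap S(F)\big).
$$

*Proof.* First suppose that $r\le1/(4\kappa)$, and take $k$ as in Lemma 2. That lemma covers $E$ by open balls $B^{geo}_R(o)$ with $R=\sigma+\min\{\rho,k\sigma\}$ and $B^{geo}_\sigma(o)\subset S(F)$. By (6), $R<r+\rho<1/\kappa$.

Choose a countable subcover. Apply Lemma 3, with $k_i=\min\{\rho/\sigma_i,k\}$, to the part of $E$ covered by the first $n$ balls. Then let $n\to\infty$. Since

$$
1+k=(1+\epsilon/r)(1+9\kappa\epsilon),
$$

the claim follows with coefficient $\omega e^{10d\kappa\epsilon}(1+\epsilon/r)^d\le K_r$.

If $r>1/(4\kappa)$, then $F$ is also a union of open balls of radius $1/(4\kappa)$. The first case gives the coefficient $\omega e^{10d\kappa\epsilon}(1+4\kappa\epsilon)^d\le K_r$. ∎

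We now prove (4). For each label $y$, define the Borel set

$$
E_y=\{x\in\mathcal M: B_\epsilon(x)\cap F_y\ne\emptyset,\ \ yf>0\text{ on }B^{geo}_\rho(x)\}.
$$

If $(x,y)$ has an attack in $B_\epsilon(x)$, then $G_\rho$ holds, or the pair is counted by the thin risk, or $x\in E_y$. Hence

$$
R_{adv}(f,\epsilon)\le R^{geo}(f,\rho)+\mathrm{TR}(f,\epsilon,r)+\mu(E_1)+\mu(E_{-1}).
$$

If $q\in E_y^\rho\cap S(F_y)$, then $yf(q)>0$, while $yf(z)<0$ for some $z\in B^\perp_\epsilon(q)$. So $q\in U\cap\{yf>0\}$. Lemma 4 now gives

$$
\mu(E_1)+\mu(E_{-1})\le K_r\big[\mu(U\cap\{f>0\})+\mu(U\cap\{f<0\})\big]=K_r\,R^{flip}(f,\epsilon).
$$

This proves (i). ∎

### Proof of (ii) and (iii)

Suppose that $B_\epsilon(x)$ contains an attack and $G_\rho$ fails. By [A], some $z\in B_\epsilon(x)$ has $yf(z)<0$. Let $q\in\mathcal M$ be nearest to $z$. By Lemma 1, $z\in B^\perp_\epsilon(q)$ and $d_{\mathcal M}(x,q)<\rho$. Since $G_\rho$ fails, $yf(q)>0$. Thus $q\in U$ and $x\in U^\rho$, which proves (5).

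The right side of (5) is the probability of $G_\rho\cup\{x\in U^\rho\}$. Consider a pair in this event that has no in-manifold attack of budget $2\epsilon$ and no normal attack of budget $\epsilon$. Since $\rho<2\epsilon$, the event $G_\rho$ fails. So some $q\in U$ has $\|q-x\|<2\epsilon$, and the pair is counted by NNR. The right side of (5) is therefore at most

$$
R^{in}_{adv}(f,2\epsilon)+R^{nor}_{adv}(f,\epsilon)+\mathrm{NNR}(f,\epsilon).
$$

This proves (ii).

In (iii), the open set $U$ has measure zero and $\mu$ has full support, so $U$ is empty. The claim follows from (3) and (5). ∎

### Proof of Corollary 2

Put $r=\delta/L$, and now let $F_y=\bigcup_{c:\,m_y(c)\le0}B_r(c)$. Then $m_y<\delta$ on $F_y$. The event on the left side of the corollary says that $B_\epsilon(x)$ meets $F_y$.

Let $E_y$ be the set of such $x$ for which $m_y\ge\delta$ on $B^{geo}_\rho(x)$, and put $Q_y=E_y^\rho\cap S(F_y)$. By Lemma 4, the left side is at most

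$$
\Pr\Big(\inf_{B^{geo}_\rho(x)}m_y<\delta\Big)+K_r\sum_y\mu(Q_y).
$$

On $Q_y$ we have $m_y\ge\delta$, and hence $m_j\le-\delta$ for all $j\ne y$. In particular, the sets $Q_y$ are disjoint.

Every $q\in Q_y$ satisfies $\inf_{B^\perp_\epsilon(q)}m_j<\delta$ for every label $j$. For $j=y$ this holds because $q\in S(F_y)$. For $j\ne y$ it holds at $q$ itself. Therefore $\sum_y\mu(Q_y)\le\Pr\big(\inf_{B^\perp_\epsilon(x)}m_y<\delta\big)$. ∎
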